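\documentclass[runningheads,10pt]{llncs}
\usepackage{amsmath,amssymb,cite}
\newtheorem{ass}{Assumption}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\Pm}{\mathrm{P}_{m\mid 0}}
\newcommand{\Pf}{\mathrm{P}_{f\mid 1}}
\newcommand{\pr}[1]{\mathtt{Prob}\left(#1\right)}
\newcommand{\DFR}{\mathrm{DFR}}

\begin{document}
\title{A Short Proof of the Worst-case Ordering Lemma in a Failure Rate Model
for Bit-flipping Decoding of LDPC Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Worst-case Ordering Lemma}
\institute{}
\maketitle

\begin{abstract}
Cryptosystems built on Low- and Moderate-Density Parity-Check (LDPC/MDPC)
codes need decoding failure rates that are too small to be measured, and must
therefore be predicted. Santini, Barenghi, Pelosi, Baldi and Chiaraluce base
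one such prediction on a model of the in-place bit-flipping decoder, in which
the probability of a correct decision depends only on whether the bit is in
error and on the number of residual errors, and does not increase with this
number. Their central result is that, in this model, an iteration fails most
often when the erroneous bits are evaluated last.
We prove this result, under a weaker monotonicity hypothesis, with a coupling
that takes one paragraph and no algebraic manipulation. We verify the
hypothesis for the closed-form probabilities of the model up to an explicit
error weight, and show that it cannot be dropped.
Similar reasoning covers any number of iterations within the model, provided
that the worst case is computed from monotone lower bounds on the
probabilities. It also gives a code-specific bound for one iteration of the
actual decoder on a uniformly random error of given weight.
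\end{abstract}

\section{Introduction}
\label{sec:intro}
The McEliece cryptosystem~\cite{McE78} and its descendants are among the main
candidates for post-quantum public-key encryption. Their keys become compact
when the secret code is a Quasi-Cyclic (QC) LDPC or MDPC
code~\cite{BCGM07,MTSB13}, decoded with a variant of Gallager's bit-flipping
algorithm~\cite{Gal63}. The price is a nonzero Decoding Failure Rate (DFR).
Failures reveal information on the private key~\cite{GJS16}, and the usual
conversions achieving security against adaptive chosen ciphertext attacks call
for a failure probability far below the reach of simulations~\cite{HHK17}.

Several approaches to predicting the DFR have been pursued. One iteration of
the parallel decoder admits bounds that need no statistical
assumption~\cite{Til18,SBBC20}, while two iterations are modeled
in~\cite{ABP24}. In~\cite{SV19}, a decoder that flips one bit at a time is
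described by a Markov chain. In~\cite{BBCS25}, the DFR of another such decoder
is estimated by following the executions in which no wrong flip occurs.

We are concerned with the model of Santini, Barenghi, Pelosi, Baldi and
Chiaraluce~\cite{SBPBC19} for the Randomized In-Place (RIP) decoder, which was
applied to parameter design in~\cite{BBCPS20,BBCPS21}. Its central
result~\cite[Lemma~2]{SBPBC19} states that an iteration is least likely to
succeed when the wrongly estimated positions are evaluated last. This is
derived assuming independent decisions, whose probability of being correct is
a non-increasing function of the number of residual errors. The
proof~\cite[Appendix~D]{SBPBC19} describes an arbitrary order by the lengths
of its runs of correct positions, expresses the success probability in terms
of these lengths, and then eliminates them through a six-line chain of
identities and inequalities. We are not aware of a shorter published proof.

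\smallskip
\noindent\textbf{Contributions.}
We prove the same result, in the same model, without computing the success
probability of an arbitrary order (Theorem~\ref{thm:main}). We run two orders
on the same random numbers, and see that if the order placing the errors last
succeeds, then so does the other. Of the monotonicity asserted
in~\cite{SBPBC19} we need only the part concerning correct positions, and only
up to the initial error weight. The proof uses no auxiliary result.

We add three complements. First, the monotonicity is not proved
in~\cite{SBPBC19}: we establish it for the closed-form probabilities up to an
explicit weight (Lemma~\ref{lem:mono}), and show that both the monotonicity
and the conclusion can fail at larger weights (Remark~\ref{rem:sharp}).
Second, for one iteration on a uniformly random error, we bound the true DFR
of a given code with constant column weight, with no statistical model
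(Proposition~\ref{prop:true}). Third, within the model, we show that iterating
the worst case bounds the DFR after any number of iterations, if monotone
lower bounds on the probabilities are employed (Proposition~\ref{prop:multi}).

Our starting point, that an iteration succeeds only if each of its decisions
is correct, is that of~\cite{SBPBC19}. Sharing random numbers is the standard
monotone coupling~\cite{Lin92}; for other comparisons between update schedules
of monotone systems, see~\cite{PW13}. The ideas borrowed in the complements
are credited where they are used.

\section{Preliminaries}
\label{sec:prelim}
Let $\bH\in\mathbb{F}_2^{r\times n}$ be a parity-check matrix whose columns
have weight $v$. When the rows also have constant weight, as in the QC codes
employed in cryptography, we denote it as $w$. Decryption amounts to
recovering an error $\be\in\mathbb{F}_2^n$ of Hamming weight $t$ from its
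syndrome $\bs=\be\bH^\top$. We denote as $\mathcal{P}_n$ the set of
permutations of the $n$ positions, regarded as orders of evaluation, and as
$\mathrm{Bin}(v,\rho)$ a binomial random variable with $v$ trials and success
probability $\rho$.

Given an estimate $\hat{\be}$ of the error, position $j$ is a
\emph{discrepancy} if $\hat e_j\neq e_j$, and a \emph{match} otherwise. The
\emph{residual weight} is the number of discrepancies.

\section{The Randomized In-place Decoder}
\label{sec:rip}
The RIP decoder~\cite[Algorithm~1]{SBPBC19} starts from
$\hat{\be}=\mathbf{0}$. In each iteration it draws $\pi\in\mathcal{P}_n$
uniformly at random and evaluates every position once, in the order $\pi$. To
evaluate position $j$, it counts the unsatisfied parity checks involving $j$.
If they are at least $b$, it flips $\hat e_j$ and immediately adds column $j$
of $\bH$ to the syndrome. The threshold $b\in\{\lceil v/2\rceil,\ldots,v\}$
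may change from one iteration to the next. The decoder stops when an iteration
ends with a null syndrome, or after a prescribed number of iterations.

An evaluation is \emph{correct} if it maintains a match or flips a
discrepancy, and is a \emph{mistake} otherwise. Thus, the discrepancies left
by an iteration are exactly the positions at which it made a mistake.

\subsection{Modeling the Bit-flipping Decisions}
The model consists of \cite[Assumption~1]{SBPBC19}, together with the
independence of the evaluations that is stipulated there.

\begin{ass}\label{ass:model}
Conditioned on the current order and on all that has happened before, an
evaluation performed at residual weight $x$ is correct with probability
$\Pm(x)$ if the position is a match, and $\Pf(x)$ if it is a discrepancy.
\end{ass}

Equivalently, each evaluation receives its own independent \emph{coin} $U$,
uniform in $(0,1]$, and is correct when the coin passes the \emph{test}
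$U\le\Pm(x)$ or $U\le\Pf(x)$, respectively.

\subsection{Checking the Monotonicity of the Closed Forms}
The functions $\Pm$ and $\Pf$ in Theorem~\ref{thm:main} need not have any
particular form, and this subsection serves only to apply it. For an average
code, the choice made in~\cite[Lemma~1]{SBPBC19} is as follows. Let
\[
\rho(x)=\binom{n-1}{x}^{-1}\sum_{l\text{ odd}}\binom{w-1}{l}\binom{n-w}{x-l},
\qquad 0\le x\le n-1,
\]
be the probability that a parity check of a given position contains an odd
number of $x$ discrepancies placed at random among the other
positions.\footnote{For a match, \cite{SBPBC19} prints $\binom{w}{l}$ in place
of $\binom{w-1}{l}$. We take this to be a misprint, since the printed
expression can exceed $1$. Our form agrees with
\cite[Proposition~4.1]{BBCS25}.} Treating the $v$ checks as independent leads
to
\begin{equation}\label{eq:closed}
\begin{aligned}
\Pm(x)&=\pr{\mathrm{Bin}(v,\rho(x))\le b-1},\\
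\Pf(x+1)&=\pr{\mathrm{Bin}(v,\rho(x))\le v-b}.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:mono}
Let $2\le w\le n/2$ and $T=\frac{n-1}{2}-\sqrt{(w-1)(n-w)}$. Both expressions
in~\eqref{eq:closed} are non-increasing on the integers $0\le x\le T$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:mono}.
\end{proof}

For the code simulated in~\cite{SBPBC19}, with $n=9602$, $w=90$ and $t\le100$,
the lemma covers all $x\le3880$.

\section{Bounding the DFR of the RIP Decoder}
\label{sec:dfr}
Consider an iteration that starts with $\hat t$ discrepancies. Let
$\mathcal{P}_n^*$ be the set of orders in which all the matches precede all
the discrepancies, and let $\hat{\be}$ be the estimate at the end of the
iteration. Lemma~2 of~\cite{SBPBC19} is derived from the premise that both
$\Pm$ and $\Pf$ are non-increasing. That premise implies~\eqref{eq:M} below,
so the following statement contains the lemma, as well as the accompanying
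formula for the worst-case failure probability.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:model} hold, and suppose that
\begin{equation}\label{eq:M}
\Pm(x)\ge\Pm(\hat t)\qquad\text{for all }0\le x\le\hat t.
\end{equation}
Then, for all $\pi\in\mathcal{P}_n$ and $\pi^*\in\mathcal{P}_n^*$,
\begin{equation}\label{eq:main}
\pr{\hat{\be}\neq\be\mid\pi}\ \le\ \pr{\hat{\be}\neq\be\mid\pi^*}
\ =\ 1-\Pm(\hat t)^{\,n-\hat t}\prod_{x=1}^{\hat t}\Pf(x).
\end{equation}
(If $\hat t=n$ there are no matches: omit~\eqref{eq:M} and the power of
$\Pm$.)
\end{theorem}

\begin{proof}
Let the two orders use the same coin for their $i$-th match, and the same coin
for their $i$-th discrepancy, for each $i$. An iteration succeeds exactly when
it makes no mistake. Until it makes one, the residual weight is the number of
discrepancies still to be evaluated. Hence both orders meet the discrepancies
at weights $\hat t,\hat t-1,\ldots,1$, while each match is met at weight
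$\hat t$ under $\pi^*$ and at most $\hat t$ under $\pi$. By~\eqref{eq:M},
coins that pass all the tests of $\pi^*$ also pass all those of $\pi$, which
gives the inequality. The equality holds because the coins are independent.
\qed
\end{proof}

\begin{remark}\label{rem:sharp}
If $\hat t<n$ and $\Pf(1),\ldots,\Pf(\hat t)$ are positive, then
condition~\eqref{eq:M} is also necessary. Indeed, suppose
$\Pm(x)<\Pm(\hat t)$ for some $x<\hat t$, and move one match of $\pi^*$ so
that exactly $x$ discrepancies follow it. One test becomes strictly harder and
the others are unchanged, so the success probability strictly decreases.

This happens for the closed forms~\eqref{eq:closed} when $w$ is odd,
$3\le w<n$ and $\hat t=n-1$. In this case $\rho(n-1)=0<\rho(1)$, so that
$\Pm(1)<1=\Pm(n-1)$. The values of $\Pf$ are positive because $\rho(x)<1$ for
every $x$: we have $\rho(0)=0$, and for $0<x<n-1$ the number of discrepancies
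falling in a check can take two consecutive values. Such a weight is of no
cryptographic interest, but it shows that the monotonicity cannot be taken for
granted at all weights.
\end{remark}

\subsection{Analyzing a Single Iteration on a Given Code}
Denote as $\DFR_1^*$ the right-hand side of~\eqref{eq:main} for $\hat t=t$.
Averaging over $\pi$, Theorem~\ref{thm:main} bounds the DFR of a single
iteration by $\DFR_1^*$ within the model. Since its proof only looks at the
decoder up to the first mistake, much of it survives without the model.

For $j\neq z$, let $\gamma_{z,j}$ be the number of parity checks involving
both $z$ and $j$. Pick a position $z$, and then a set $X$ of $x$ other
positions, uniformly at random. In place of~\eqref{eq:closed}, set
\begin{equation}\label{eq:specific}
\begin{aligned}
\Pm(x)&=\pr{\textstyle\sum_{j\in X}\gamma_{z,j}\le b-1},\\
\Pf(x+1)&=\pr{\textstyle\sum_{j\in X}\gamma_{z,j}\le v-b}.
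\end{aligned}
\end{equation}
These are the subset sum bounds of~\cite{SBBC20} and
\cite[Section~3.2]{SBPBC19}, except that we average over $z$ where the latter
takes a maximum. They are non-increasing in $x$, since adding a random element
to $X$ cannot decrease the sum.

\begin{proposition}\label{prop:true}
Let $\bH$ be any parity-check matrix with constant column weight $v$, and let
$\be$ be uniform among the vectors of weight $t<n$. With $\Pm$, $\Pf$ and
$\DFR_1^*$ computed from~\eqref{eq:specific}, the probability that
$\hat{\be}\neq\be$ after one iteration of the actual RIP decoder is at most
\[
(n-t)\bigl(1-\Pm(t)\bigr)+\sum_{x=1}^{t}\bigl(1-\Pf(x)\bigr)
\ \le\ -\ln\left(1-\DFR_1^*\right).
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:true}.
\end{proof}

As $-\ln(1-\delta)\le\delta/(1-\delta)$, dispensing with
Assumption~\ref{ass:model} costs almost nothing when the code-specific value
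of $\DFR_1^*$ is small.

\subsection{Analyzing Several Iterations}
Theorem~\ref{thm:main} compares only the probabilities of ending at residual
weight zero. To justify taking a worst-case order in every iteration, as is
done in \cite[Section~4]{SBPBC19}, we compare the whole distributions.

Write $q(0,x)=\Pm(x)$ and $q(1,x)=\Pf(x+1)$ for $0\le x\le n-1$. Thus $q(d,x)$
is the probability of a correct evaluation, where $d$ indicates whether the
position is a discrepancy and $x$ counts the discrepancies elsewhere. Call a
function $q^*$ \emph{admissible} if $0\le q^*\le q$ and $q^*$ is
non-increasing in each argument. The largest one is
\[
q^*(d,x)=\min\{q(d',x') : d'\le d,\ x'\le x\}.
\]
For the closed forms~\eqref{eq:closed} with $b>v/2$ we have
$q(1,x)\le q(0,x)$, so this function coincides with $q$ throughout the range
of Lemma~\ref{lem:mono}.

The \emph{worst-case chain} is the residual weight of a modeled decoder that
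starts at weight $t$, uses $q^*$ in place of $q$, and always evaluates its
discrepancies last. Its transition probabilities from $\omega>0$ form row
$\omega$ of $\bK_0^{\,n-\omega}\bK_1^{\,\omega}$, as in
\cite[Appendix~A]{SBPBC19}. Here the stochastic matrix $\bK_0$ moves $x<n$ to
$x+1$ with probability $1-q^*(0,x)$, the matrix $\bK_1$ moves $x>0$ to $x-1$
with probability $q^*(1,x-1)$, and both otherwise leave $x$ unchanged. The
model identifies a null syndrome with a null residual weight, so both the
decoder and the chain stop once an iteration ends at weight zero.

\begin{proposition}\label{prop:multi}
Let Assumption~\ref{ass:model} hold, and fix an admissible $q^*$ for each
iteration. For all $I$ and $y$, the probability that the residual weight is at
least $y$ after $I$ iterations is no larger for the decoder than for the
worst-case chain. In particular, taking $y=1$, the DFR of the decoder is at
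most that of the chain.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:multi}.
\end{proof}

\section{Conclusions}
The worst-case ordering lemma of~\cite{SBPBC19} comes down to one fact: before
the first mistake, postponing the discrepancies leaves their tests unchanged
and, under~\eqref{eq:M}, makes no other test easier. For one iteration on a
uniformly random error, the same viewpoint bounds the true DFR of a given
code. For several iterations, our bound is a statement about the model only.
After a mistake, the actual discrepancies are correlated with the code, and we
make no claim on the accuracy of Assumption~\ref{ass:model} in that regime.

\appendix
\section{Proof of Lemma~\ref{lem:mono}}
\label{app:mono}
The function $\psi=1-2\rho$ is a normalized Krawtchouk polynomial. Its initial
decrease is known (see, e.g., \cite[Appendix~B]{YT19}), and bounding the ratio
of consecutive values through the three-term recurrence is a classical
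device~\cite{MRRW77}. We give a direct argument.

\begin{proof}
The distribution function of $\mathrm{Bin}(v,\rho)$ is non-increasing in
$\rho$, so it suffices to show that $\psi$ is non-increasing in the stated
range. Put $N=n-1$ and $k=w-1$, so that $1\le k<N/2$ and $0<T<N/2$. Then
$\psi(x)$ is the mean of $(-1)^{|X\cap K|}$, where $K$ is a fixed $k$-subset
and $X$ a uniform $x$-subset of a set with $N$ elements. Of the $N$ ways of
adding an element to $X$ or removing one from it, exactly $k$ change this
sign. Summing over them and averaging over $X$, we get
\begin{equation}\label{eq:rec}
(N-x)\,\psi(x+1)=(N-2k)\,\psi(x)-x\,\psi(x-1),
\end{equation}
where the last term is read as zero for $x=0$. Let $\lambda=\sqrt{T/(N-T)}$,
so that $0<\lambda<1$. Since $T(N-T)=(N/2-k)^2$, for $x\le T$ we have
\begin{equation}\label{eq:lambda}
N-2k=(N-T)\lambda+T/\lambda\ \ge\ (N-x)\lambda+x/\lambda .
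\end{equation}
We show by induction that $0<\lambda\psi(x)\le\psi(x+1)\le\psi(x)$ for all
integers $0\le x\le T$. At step $x$ we know that $\psi(x)>0$ and
$0\le x\psi(x-1)\le x\psi(x)/\lambda$; for $x=0$ this holds because
$\psi(0)=1$. Substituting into~\eqref{eq:rec} and using~\eqref{eq:lambda},
\[
(N-x)\,\psi(x+1)\ge(N-2k-x/\lambda)\,\psi(x)\ge(N-x)\,\lambda\,\psi(x).
\]
We also know that $x\psi(x-1)\ge x\psi(x)$, so~\eqref{eq:rec} gives
\[
(N-x)\,\psi(x+1)\le(N-2k-x)\,\psi(x)\le(N-x)\,\psi(x),
\]
which completes the induction. \qed
\end{proof}

\section{Proof of Proposition~\ref{prop:true}}
\label{app:true}
We combine the union bound given in \cite[Theorem~5]{SBBC20} for the parallel
decoder with the decomposition by first mistake, familiar from successive
cancellation decoding~\cite{Ari09}. That the residual errors stay uniform
before the first mistake is used as a heuristic in~\cite{BBCS25}. Here we do
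not condition on the absence of mistakes, and the uniformity we need is exact.

\begin{proof}
Let $\pi(i)$ be the position evaluated at step $i$, and condition on the set
$A=\{i : e_{\pi(i)}=1\}$. Since $\be$ is uniform, $A$ is independent of $\pi$,
which therefore remains uniform. For each step $i$, put
\[
X_i=\{\pi(a) : a\in A,\ a>i\},\qquad x_i=|X_i|,\qquad
S_i=\sum_{j\in X_i}\gamma_{\pi(i),j}.
\]
The number $x_i\le t$ is determined by $A$, and $(\pi(i),X_i)$ is distributed
as the pair $(z,X)$ in~\eqref{eq:specific} with $x=x_i$.

Suppose that the first mistake occurs at step $i$. The discrepancies other
than $\pi(i)$ are then the elements of $X_i$, and they appear in at most $S_i$
of the $v$ checks of $\pi(i)$. The remaining checks are all satisfied if
$i\notin A$, and all unsatisfied if $i\in A$. For $i\notin A$, the mistake
thus requires $S_i\ge b$, an event of probability $1-\Pm(x_i)\le1-\Pm(t)$. For
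$i\in A$, it requires $S_i>v-b$, an event of probability $1-\Pf(x_i+1)$. As
$i$ runs through $A$, the number $x_i+1$ runs through $t,\ldots,1$. Summing
over $i$ gives the first bound, whatever the set $A$. The second follows by
applying $1-p\le-\ln p$ to each term. \qed
\end{proof}

\section{Proof of Proposition~\ref{prop:multi}}
\label{app:multi}
\begin{proof}
We run the decoder alongside a worst-case decoder, so that their sets of
discrepancies satisfy $D\subseteq D^*$ at the start of every iteration. They
begin with $D=D^*$. If $D$ is empty, the decoder has stopped and the inclusion
persists while the other continues alone. Otherwise both are running. Given
the order $\pi$ drawn by the decoder, let $\pi^*$ list first the positions
outside $D^*$ and then those in $D^*$, each group in the order $\pi$. Both
decoders use the same fresh coin $U_j$ at position $j$, the second one with
$q^*$ and $\pi^*$. Since $\pi^*$ places $D^*$ last and does not depend on the
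new coins, $|D^*|$ evolves as the worst-case chain.

Let $R$ and $R^*$ be the sets of mistakes, that is, the discrepancies at the
end of the iteration. Suppose that $R\not\subseteq R^*$, and let $j$ be the
first element of $R\setminus R^*$ in the order $\pi$. We claim that every
discrepancy $i$ present when the decoder reaches $j$ is also present when the
worst-case decoder reaches $j$.
\begin{itemize}
\item If $i$ does not precede $j$ in $\pi$, then $i\in D\subseteq D^*$. Hence
$i$ does not precede $j$ in $\pi^*$ either, and it is still a discrepancy.
\item If $i$ precedes $j$ in $\pi$, then $i\in R$, and so $i\in R^*$ by the
choice of $j$. This settles the claim if $i$ precedes $j$ in $\pi^*$ too. If
it does not, then $i$ was postponed, so it belongs to $D^*$ and is yet to be
evaluated.
\end{itemize}
The arguments of the two tests at $j$ therefore satisfy $d\le d^*$ and
$x\le x^*$. As $j\in R$, we obtain
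\[
U_j>q(d,x)\ge q^*(d,x)\ge q^*(d^*,x^*).
\]
Thus $j\in R^*$, a contradiction. The inclusion holds after every iteration,
and comparing the sizes of the two sets proves the statement. \qed
\end{proof}

\end{document}
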